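# Compositional Planning in Polynomial Time Using Shared Option Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we bound the cost of compositional planning in stochastic domains. Silver and Ciosek (2012) proved that *option-option model iteration* (OOMI) converges in the limit. Their theorem gives no rate, and each iteration sweeps the whole state space. We consider problems assembled from nested copies of small rooms, so that both the number of states and the horizon $H$ may be exponential in the length of the description. With an explicit set of subgoals, OOMI solves an $N$-level problem to within $\varepsilon H$ in $O(N\log(H\log(N/\varepsilon)))$ iterations, whatever the noise. Its models can be shared between copies of a room. The *total running time* is then polynomial in the description and in $1/\varepsilon$, provided that one step changes the optimal value by a polynomially bounded amount. For rooms with two exits, a variant needs no such condition. With three exits and no condition, the problem is #P-hard. As an application, we obtain a polynomial-time approximation scheme for the stochastic Tower of Hanoi.

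## 1 Introduction

Macro-operators allow a classical planner to solve problems that it could never write out in full. The $N$-disc Tower of Hanoi has $3^N$ states and needs $2^N-1$ moves, yet a few macros per disc describe the solution, and they can be found in polynomial time (Korf, 1985; Jonsson, 2009). This works because each macro is built once and reused wherever the same subproblem occurs.

In a Markov decision process (MDP), the role of the macro is played by the *option model* (Sutton et al., 1999). Silver and Ciosek (2012) showed how to build option models for many subgoals out of one another, and proved that the resulting algorithm, OOMI, converges to optimal option models. In their experiments on a stochastic Tower of Hanoi, the number of iterations grew linearly with $N$.

However, two gaps separate this result from its classical counterpart. The convergence theorem promises no advantage over value iteration, and each iteration takes time exponential in $N$. Ciosek and Silver (2015) added state aggregation, but noted that their running time on this problem remains exponential.

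In this paper we close both gaps for hierarchies of bounded width, at the price of an arbitrarily small error per time step. The difficulty is that the best way to cross a stochastic subproblem depends on the values of its exits, and these differ among its exponentially many copies. A small set of models must serve all copies, without the errors multiplying from level to level.

Our approach has three parts. First, we charge the error of a model against its *duration*. Error and duration obey the same composition law, so composition preserves a bound on their ratio. Second, we give a small grid of subgoals such that keeping only the best model for each of them raises this bound by a small additive amount. Third, we show that OOMI squares the probability of an unfinished crossing every two iterations.

Several ingredients have appeared in prior work. Hauskrecht et al. (1998) and Parr (1998) cached local policies for a range of exit values, and Wen et al. (2020) shared such caches between equivalent subproblems. Their error bounds grow with the horizon or with the number of doorways in the unfolded problem, both of which are exponential here. Watanabe et al. (2024) composed approximate Pareto curves of subproblems, without a polynomial time bound. Geometric grids are a standard way to approximate such curves (Papadimitriou & Yannakakis, 2000). Mann et al. (2015) proved convergence rates for planning with a fixed set of options. Logarithmic iteration counts by doubling are well known for deterministic dynamics (Papadimitriou & Tsitsiklis, 1987; Jurgenson et al., 2020; Park et al., 2026).

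Our problems are a stochastic form of hierarchical state machines (Alur & Yannakakis, 2001), or equivalently recursive MDPs whose calls are acyclic. For general recursive MDPs, optimal termination probabilities can be approximated in polynomial time when there is one exit (Etessami et al., 2012), and are uncomputable with many exits (Etessami & Yannakakis, 2015). To our knowledge, no earlier algorithm approximates discounted hierarchical MDPs with several exits in time polynomial in both the depth and $\log H$.

## 2 Background

We consider MDPs with rewards in $[0,1]$, discount factor $0<\gamma<1$ and horizon $H=1/(1-\gamma)$. An *option* selects actions for $T\ge1$ steps and then stops. Its decisions may depend on the history, and $T$ may be infinite. From a given start state, an option is summarised by what Silver and Ciosek call a *rasp* $\mathbf m=[R\mid p]$. Here $R$ is the expected discounted reward and $p_z=\mathbb E[\gamma^T\mathbb 1\{s_T=z\}]$. For a vector $u$ of terminal values and a set $A$ of states, we write

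$$\mathbf m(u)=R+p\cdot u,\qquad p(A)=\sum_{z\in A}p_z,\qquad |p|=\sum_z p_z .$$

A *model* $\mathbf M$ contains one rasp $x\mathbf M$ for each start state $x$. Composing $[R\mid p]$ with a model whose rows are $[R^z\mid p^z]$ gives $[R+\sum_z p_zR^z\mid\sum_z p_zp^z]$.

A *subgoal* is a vector of terminal values. OOMI keeps one model per subgoal. It updates each row by choosing the best way to begin, among the actions and all current models, and then either stopping or following the subgoal's own model. As in Ciosek and Silver (2015), the decision to stop is taken separately at each arrival state.

## 3 Room Models

Informally, a room is a small MDP, some of whose nodes open onto copies of other rooms.

### 3.1 Rooms

A *hierarchy* is a list of rooms. Each room $X$ has finitely many nodes, divided into *exits* and *inner nodes*. An inner node is of one of two kinds.

- A *decision node* has a finite, nonempty set of actions. Each action has a reward and a distribution over the nodes of $X$.
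- A *door* specifies an earlier room $Y$, an inner node $y$ of $Y$, and a map $\phi$ from the exits of $Y$ to the nodes of $X$.

A room without doors has height 1. Any other room is one higher than the highest room it opens onto. The *depth* $N$ is the greatest height, and the *width* $w$ is the greatest number of nodes in a room.

Each room $X$ unfolds into an ordinary MDP. A state is a stack of open doors together with a node of the current room. The nodes of $X$ are the states with an empty stack, and the exits of $X$ are terminal. In one step, the agent passes through doors, pushing each on the stack, until it reaches a decision node. It then acts. For as long as the resulting node is an exit and the stack is nonempty, it pops a door and applies that door's map $\phi$.

The number of states can be exponential in $N$. At the other extreme, any finite MDP is a hierarchy with one room.

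### 3.2 Subgoals

A subgoal $G$ for $X$ assigns a value to each node of $X$. An option in $X$ may stop only at nodes of $X$, and must stop at its exits. Let $V_G^*(s)$ be the optimal value of such an option from state $s$ of the unfolded MDP. The option may observe the whole stack, so this is the *globally* optimal value.

Let $W_G^*$ equal $G$ at the exits of $X$, $\max(G,V_G^*)$ at its inner nodes, and $V_G^*$ elsewhere. These functions are the unique solution of the Bellman equation

$$V_G^*(s)=\max_a\mathbb E[r+\gamma W_G^*(s')\mid s,a].$$

For $1\le K\le H$, we call $G$ *$K$-smooth* if its values lie in $[0,H]$ and $|W_G^*(s)-W_G^*(s')|\le K$ for every possible transition $s\to s'$. Every subgoal with values in $[0,H]$ is $H$-smooth.

At a door $x=(Y,y,\phi)$, such a subgoal *induces* a subgoal $G'$ for $Y$, equal to $W_G^*\circ\phi$ on the exits and to zero on the inner nodes. The restriction of $W_G^*$ to this copy of $Y$ solves the Bellman equation for $G'$. Hence $V_{G'}^*(y)=V_G^*(x)$, and $G'$ is $K$-smooth whenever $G$ is.

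### 3.3 Feasible Rasps

A rasp is *feasible* at an inner node $x$ if it is nonnegative and is bounded entrywise by the rasp of some option from $x$. Composition and rounding down both preserve feasibility.

At a door $(Y,y,\phi)$, we *lift* a rasp at $y$ by discarding its mass on the inner nodes of $Y$ and moving its mass on the exits through $\phi$. This also preserves feasibility, since an option that stops inside $Y$ can be continued until it leaves.

The *duration* of a rasp is $\tau(\mathbf m)=H(1-|p|)$. If $\mathbf m$ is feasible at $x$ and $G$ is $K$-smooth, then

$$1\le\tau\le H,\qquad 0\le R\le\tau,\qquad \sum_z p_z\,|W_G^*(z)-W_G^*(x)|\le K\tau. \tag{1}$$

For the rasp of an option, these follow from $\tau=\mathbb E\sum_{t<T}\gamma^t$ and $T\gamma^T\le\sum_{t<T}\gamma^t$. Decreasing the entries preserves them.

## 4 Model Inequalities

We now develop the two relationships on which the analysis rests. One describes the composition of rasps, and the other the effect of replacing a subgoal by a nearby point of a grid.

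### 4.1 Scores

Fix a $K$-smooth subgoal $G$ for a room $X$, and write $W=W_G^*$. Let $A$ consist of the exits and the inner nodes where $G>V_G^*$, and let $\bar A$ consist of the other nodes. Then $W=G$ on $A$, and $W=V_G^*$ on $\bar A$. The *score* of a rasp at $x$ is

$$S_{\eta,c}(\mathbf m)=\mathbf m(W)-V_G^*(x)+\eta\,\tau(\mathbf m)-c\,p(\bar A). \tag{2}$$

The score forgives an error of $\eta$ per unit of duration, and charges $c$ for stopping too early. It is used only in the analysis.

Let $\mathbf m^+$ be the composition that follows $\mathbf m$, stops in $A$, and continues with a rasp $\mathbf m_z$ at each $z\in\bar A$. Then

$$\tau(\mathbf m^+)=\tau(\mathbf m)+\sum_{z\in\bar A}p_z\tau(\mathbf m_z),\qquad \mathbf m^+(W)=\mathbf m(W)+\sum_{z\in\bar A}p_z\big(\mathbf m_z(W)-V_G^*(z)\big).$$

It follows that

$$S_{\eta,c}(\mathbf m^+)=S_{\eta,0}(\mathbf m)+\sum_{z\in\bar A}p_z\,S_{\eta,c}(\mathbf m_z). \tag{3}$$

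The same tolerance $\eta$ appears on both sides.

### 4.2 Grid Subgoals

For $0<\delta\le1$, let

$$\Gamma_\delta=\{0\}\cup\{\pm\delta(1+\delta)^i:\ 0\le i\le\lceil\log_{1+\delta}(2H/\delta)\rceil\}.$$

We round $t\in[-2H,2H]$ to zero if $|t|<\delta$, and otherwise away from zero to the next point of $\Gamma_\delta$. The error is at most $\delta\max(1,|t|)$. The *grid subgoals* of a room $X$ are

$$\mathcal U_X=\big\{aH\mathbf 1+d+c\mathbf 1_{A'}:\ a\in\delta\mathbb Z\cap[-3,2],\ \ d\in\Gamma_\delta^{\text{nodes}},\ \ c\in\Gamma_\delta,\ \ A'\subseteq\text{nodes}\big\}.$$

They do not depend on the rewards or the dynamics.

**Lemma 1.** *Let $\alpha=9K\delta$, $0\le\eta\le1-\alpha$ and $0\le c\le H$. For every $K$-smooth $G$ and every inner node $x$, there is a subgoal $u\in\mathcal U_X$ such that, for all rasps $\mathbf m,\mathbf m'$ feasible at $x$,*

$$\mathbf m'(u)\ge\mathbf m(u)-\delta\quad\Longrightarrow\quad S_{\eta+2\alpha,c}(\mathbf m')\ge S_{\eta,c}(\mathbf m).$$

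This lemma and the theorems below are proved in the supplementary material.

## 5 Shared Option-Option Model Iteration

We are given a hierarchy and any list of *target* subgoals for its rooms, with values in $[0,H]$. The target $G=0$ represents total reward. We add the grid subgoals $\mathcal U_X$ to each room.

For each subgoal $G$ of $X$, the algorithm stores a model $\mathbf M_G^k$ with one row per inner node. This model is shared by all copies of $X$, and initially its rows are zero. Write $V_G^k(x)=(x\mathbf M_G^k)(G)$. Let $W_G^k$ equal $G$ at exits and $\max(G,V_G^k)$ at inner nodes. The termination model $\mathbf B_G^k$ stops where $W_G^k=G$, and follows $\mathbf M_G^k$ elsewhere.

The *base rasps* at a decision node are those of its actions. At a door $(Y,y,\phi)$, they are the lifts of row $y$ of all current models of $Y$. The candidate set $\mathcal C^k(x)$ contains the base rasps at $x$, together with row $x$ of all current models of $X$. All rooms and subgoals are updated simultaneously,

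$$x\mathbf M_G^{k+1}\leftarrow\operatorname*{argmax}_{\mathbf o\mathbf B_G^k\ \mid\ \mathbf o\in\mathcal C^k(x)}(\mathbf o\mathbf B_G^k)(G). \tag{4}$$

With a single room, this is the usual OOMI update. To keep numbers short, we round entries down to $O(\log(wH/\delta))$ binary places, enough that no subgoal value changes by more than $\delta/2$. Thus

$$V_G^{k+1}(x)\ \ge\ \mathbf o(W_G^k)-\delta/2\ \ge\ \mathbf o(G)-\delta/2\qquad\text{for all }\mathbf o\in\mathcal C^k(x). \tag{5}$$

The recorded maximisers form a controller with a call stack of depth at most $k$. It gives up if it reaches an initial row, or if a lifted option stops inside its room. By induction, the rasp it achieves without giving up is entrywise at least the stored one.

Given $0<\varepsilon\le1/2$, let $J$ be the least positive integer with $H\gamma^{2^J}\le\varepsilon/(N(2J+4))$. Then $J=O(\log 2H+\log\log(4N/\varepsilon))$. We set

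$$\alpha=\frac{\varepsilon}{N(2J+4)},\qquad\delta=\frac{\alpha}{9K},\qquad\Lambda=\frac{N\log_2 2H}{\varepsilon}.$$

Let $L$ be the length of the input, with all numbers written in binary.

**Theorem 1.** *After any number $k\ge N(2J+1)+1$ of iterations, every $K$-smooth target $G$ satisfies, at every inner node $x$ of its room,*

$$V_G^*(x)-\varepsilon H\le V_G^k(x)\le V_G^*(x). \tag{6}$$

*If all rewards are zero, then also*

$$H-V_G^k(x)\le\frac{H-V_G^*(x)}{1-\varepsilon}. \tag{7}$$

*The first $N(2J+1)+1$ iterations take total time $\mathrm{poly}(L)\,(K\Lambda)^{O(w)}$.*

When $G$ is $H$ at a goal and zero elsewhere, $H-V_G^*$ is the least expected discounted time to the goal, so (7) is a relative error bound.

The iteration count depends on neither $K$ nor $w$. Taking $K=H$ and one room, it is $O(\log 2H+\log\log(4/\varepsilon))$ for every finite MDP, although the grid is then exponentially large.

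Some additional subgoals are necessary. Consider a state with a self-loop of reward $1/2$, and a second action of reward 1 that leads to a worthless absorbing state. Let $H>2$, and let $G=0$ be the only subgoal. Every model built by OOMI then ends in the absorbing state, so composing it gains nothing. In exact arithmetic the error after $k$ iterations is $\gamma^{k-1}(H/2-1)$, just as for value iteration.

We can also solve each room's optimality equations by linear programming instead of iterating (4). The exponent then depends only on the number of exits.

**Theorem 2.** *Suppose that each room has at most $e$ exits, where $e\ge2$, and any number of inner nodes. Then option models satisfying the guarantees of Theorem 1 can be computed in time $\mathrm{poly}(L)\,K^{O(e-2)}\Lambda^{O(e)}$. In particular, every hierarchy with at most two exits per room can be solved to within $\varepsilon H$ in time $\mathrm{poly}(L,1/\varepsilon)$.*

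The limit of two exits is sharp. Moreover, neither $K$ nor $1/\varepsilon$ can be replaced by its logarithm in these time bounds, unless all of #P is computable in polynomial time.

**Theorem 3.** *For hierarchies of width at most 8 and the target $G=0$, both of the following are #P-hard under Turing reductions:*

*(a) computing $V_G^*(x)$ to $b$ binary places, with $b$ given in unary, even when rooms have one exit and $G$ is 1-smooth;*

*(b) computing $V_G^*(x)$ to within $H/5$, when rooms have at most three exits.*

## 6 Results for the Tower of Hanoi

In the stochastic Tower of Hanoi, the intended move is replaced by another legal move, chosen at random, with a fixed probability $q<1/2$. Silver and Ciosek used $q=0.4$. The objective is to minimise the expected number of moves, without discounting.

**Corollary.** *For $N$ discs, shared OOMI yields a controller whose expected number of moves is at most $(1+\varepsilon)/(1-\varepsilon)$ times the optimum. It uses $O(N(N+\log(1/\varepsilon)))$ iterations and $\mathrm{poly}(N,1/\varepsilon)$ time.*

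*Proof.* The room for the $d$ smallest discs has three *corners*, at which these discs are stacked on one peg. A larger disc can move only at a corner, and this move is the corner's exit. For $d=1$, the corners are decision nodes.

For $d>1$ there are nine doors $(i,j)$, meaning that disc $d$ is on peg $i$ and all smaller discs are on peg $j$. Door $(i,j)$ opens onto corner $j$ of the room for $d-1$ discs. It sends exit $i$ to exit $i$, and exit $j'\ne i$ to door $(i',j')$, where $i'$ is the remaining peg.

The three corners of the whole puzzle have no outward move. We delete the goal state, and redirect moves into it to the unused exit at its corner. Marking each corner as ordinary, closed or goal gives at most 27 rooms per level, of width at most 12.

Set $K=1/(1-2q)$, $D=2^NK$ and $H=D/\varepsilon$. Let all rewards be zero, and let $G$ be $H$ at the goal and zero elsewhere. Aiming along a shortest path reduces the distance to any chosen position by at least $1-2q$ per move in expectation. So from $s$, the time $T$ to reach either a given neighbour $s'$ or the goal can be made to have mean at most $K$. Hence

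$$W_G^*(s')-W_G^*(s)\le H\,\mathbb E[1-\gamma^T]\le K.$$

Moves are reversible, so $G$ is $K$-smooth. By the same drift argument, the classical shortest-path strategy reaches the goal from anywhere in at most $D$ expected moves.

Let $C^*$ be the optimal expected number of moves, and let $C=H-V_G^k$ at the start node. Since $H-V_G^*\le C^*$, inequality (7) gives $C\le C^*/(1-\varepsilon)$. Run the computed controller, abandoning it with probability $1/H$ after each move. It makes at most $C$ moves in expectation, and ends short of the goal with probability at most $C/H$. In that event, switch to the classical strategy. The expected total is at most $C(1+D/H)=C(1+\varepsilon)$. ∎

## 7 Conclusion

We have strengthened the convergence theorem for OOMI to a bound on its iterations and on its total running time. On smooth hierarchies of bounded width, the time is polynomial in the description, even when the states and the horizon are exponential. The key property is that error per unit of duration survives composition.

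The result has limits. It uses grid subgoals rather than the few hand-picked subgoals of the original experiments, and its polynomials have high degree. It gives no polynomial time bound for the Nine Rooms problem, whose doorways widen with the level. Generating only those grid subgoals that a problem needs may lead to a practical algorithm.

## References

Alur, R. and Yannakakis, M. Model checking of hierarchical state machines. *ACM Transactions on Programming Languages and Systems*, 23(3), 2001.

Ciosek, K. and Silver, D. Value iteration with options and state aggregation. arXiv:1501.03959, 2015.

Dyer, M. and Stougie, L. Computational complexity of stochastic programming problems. *Mathematical Programming*, 106, 2006.

Etessami, K., Stewart, A., and Yannakakis, M. Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations. arXiv:1202.4798, 2012.

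Etessami, K. and Yannakakis, M. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *Journal of the ACM*, 56(1), 2009.

Etessami, K. and Yannakakis, M. Recursive Markov decision processes and recursive stochastic games. *Journal of the ACM*, 62(2), 2015.

Hauskrecht, M., Meuleau, N., Kaelbling, L., Dean, T., and Boutilier, C. Hierarchical solution of Markov decision processes using macro-actions. In *UAI*, 1998.

Jonsson, A. The role of macros in tractable planning. *Journal of Artificial Intelligence Research*, 36, 2009.

Jurgenson, T., Avner, O., Groshev, E., and Tamar, A. Sub-goal trees: a framework for goal-based reinforcement learning. In *ICML*, 2020.

Korf, R. *Learning to Solve Problems by Searching for Macro-Operators*. Pitman, 1985.

Mann, T., Mannor, S., and Precup, D. Approximate value iteration with temporally extended actions. *Journal of Artificial Intelligence Research*, 53, 2015.

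Papadimitriou, C. and Tsitsiklis, J. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

Papadimitriou, C. and Yannakakis, M. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

Park, S., Oberai, A., Atreya, P., and Levine, S. Transitive RL: value learning via divide and conquer. In *ICLR*, 2026.

Parr, R. Flexible decomposition algorithms for weakly coupled Markov decision problems. In *UAI*, 1998.

Silver, D. and Ciosek, K. Compositional planning using optimal option models. In *ICML*, 2012.

Sutton, R., Precup, D., and Singh, S. Between MDPs and semi-MDPs: a framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112, 1999.

Watanabe, K., van der Vegt, M., Hasuo, I., Rot, J., and Junges, S. Pareto curves for compositionally model checking string diagrams of MDPs. In *TACAS*, 2024.

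Wen, Z., Precup, D., Ibrahimi, M., Barreto, A., Van Roy, B., and Singh, S. On efficiency in hierarchical reinforcement learning. In *NeurIPS*, 2020.

## Supplementary Material

### A Proof of Lemma 1

Put $d=W-W(x)\mathbf 1$ and $a=(W(x)-c)/H-\eta-\alpha$, so that $a\in[-2,1]$. Substituting $|p|=1-\tau/H$ into (2) gives

$$S_{\eta+\alpha,c}(\mathbf m)=C_1+F(\mathbf m)+c\,p(A),\qquad F(\mathbf m)=R-a\tau+p\cdot d,$$

where $C_1$ does not depend on $\mathbf m$. By (1), $|F(\mathbf m)|\le(K+3)\tau$.

Round $a$ to the nearest multiple $\tilde a$ of $\delta$. Round $c$ and the entries of $d$ into $\Gamma_\delta$, giving $\tilde c$ and $\tilde d$. The grid subgoal $u=\tilde aH\mathbf 1+\tilde d+\tilde c\mathbf 1_A$ has

$$\mathbf m(u)=\tilde aH+R-\tilde a\tau+p\cdot\tilde d+\tilde c\,p(A).$$

The error $\tilde c-c$ may be much larger than $\tau$, so we remove it by rescaling. Let $\lambda=\tilde c/c$ if $c\ge\delta$, and $\lambda=1$ otherwise. Then $1\le\lambda\le1+\delta$ and $|\tilde c-\lambda c|\le\delta$. With $C_2=\tilde aH-\lambda C_1$, inequality (1) gives, for every feasible $\mathbf m$,

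$$\begin{aligned}
|\mathbf m(u)-\lambda S_{\eta+\alpha,c}(\mathbf m)-C_2|
&\le(\lambda-1)|F(\mathbf m)|+|\tilde a-a|\tau+\sum_zp_z|\tilde d_z-d_z|+|\tilde c-\lambda c|\\
&\le\delta(K+3)\tau+\delta\tau+\delta(K+1)\tau+\delta\tau\\
&\le8K\delta\tau .
\end{aligned}$$

Apply this to both rasps. Since durations are at least 1 and $\lambda\ge1$, the hypothesis $\mathbf m'(u)\ge\mathbf m(u)-\delta$ implies

$$S_{\eta+\alpha,c}(\mathbf m')-S_{\eta+\alpha,c}(\mathbf m)\ge-\alpha\big(\tau(\mathbf m')+\tau(\mathbf m)\big).$$

Moving the two duration terms into the scores proves the lemma. ∎

### B Proof of Theorem 1

All stored rows are feasible, by Section 3.3. Targets are nonnegative, so $V_G^k\le V_G^*$.

Call a room $X$ *$(\eta,\theta)$-good at iteration $k$* if the following holds. For every $K$-smooth subgoal $G$ of $X$, whether or not it is a target, every inner node $x$ and every $c\in[0,H]$, some $u\in\mathcal U_X$ has

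$$S_{\eta,c}(x\mathbf M_u^k)\ge-c\theta .$$

Goodness is preserved when $\eta$ increases.

**Lemma 2.** *Let $0\le\eta\le1-\alpha$ and $0\le\theta\le1$.*

*(a) If every room that $X$ opens onto is $(\eta,0)$-good at iteration $k$, then $X$ is $(\eta+2\alpha,\gamma)$-good at iteration $k+1$.*

*(b) If $X$ is $(\eta,\theta)$-good at iterations $k$ and $k+1$, then it is $(\eta+2\alpha,\theta^2)$-good at iteration $k+2$.*

*(c) If $X$ is $(\eta,\theta)$-good and $H\theta\le\alpha$, then it is $(\eta+\alpha,0)$-good at the same iteration.*

*Proof.* Fix $G$, $x$ and $c$, and let $u$ be the subgoal given by Lemma 1.

(a) We first find a base rasp $\mathbf m$ at $x$ with $S_{\eta,0}(\mathbf m)\ge0$. At a decision node, an optimal action will do.

At a door $(Y,y,\phi)$, the induced subgoal $G'$ is $K$-smooth, and its stopping set consists of the exits of $Y$. So some current row $\mathbf n$ at $y$ has $S_{\eta,H}(\mathbf n)\ge0$ with respect to $G'$. Let $\mathbf m$ be its lift. Lifting does not decrease the duration. It loses at most $H$ per unit of discarded mass, which is the amount already charged in $S_{\eta,H}(\mathbf n)$. As $V_{G'}^*(y)=V_G^*(x)$, we get $S_{\eta,0}(\mathbf m)\ge0$.

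In both cases $|p|\le\gamma$, so $S_{\eta,c}(\mathbf m)\ge-c\gamma$. By (5), $V_u^{k+1}(x)\ge\mathbf m(u)-\delta$. Now apply Lemma 1 with $\mathbf m'=x\mathbf M_u^{k+1}$.

(b) For each $z\in\bar A$, choose a row $\mathbf m_z$ from iteration $k$ with $S_{\eta,c}(\mathbf m_z)\ge-c\theta$. Choose a row $\mathbf m$ at $x$ from iteration $k+1$ with $S_{\eta,c\theta}(\mathbf m)\ge-c\theta^2$. By (3), their composition satisfies

$$S_{\eta,c}(\mathbf m^+)\ge S_{\eta,c\theta}(\mathbf m)\ge-c\theta^2 .$$

By (5), $W_u^{k+1}(z)\ge\mathbf m_z(u)-\delta/2$ on $\bar A$, while $W_u^{k+1}\ge u$ on $A$. A second use of (5) gives

$$V_u^{k+2}(x)\ge\mathbf m(W_u^{k+1})-\delta/2\ge\mathbf m^+(u)-\delta .$$

Apply Lemma 1 to $\mathbf m^+$ and $x\mathbf M_u^{k+2}$.

(c) This follows from $c\theta\le\alpha\le\alpha\tau$. ∎

We now use induction on the height. For each room, apply (a) once, then (b) $J$ times, then (c), which is permitted because $H\gamma^{2^J}\le\alpha$. It follows that a room of height $h$ is $(h(2J+3)\alpha,0)$-good at every iteration $k\ge h(2J+1)$. In particular, all rooms are $(\varepsilon-\alpha,0)$-good for $k\ge N(2J+1)$.

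Take such a $k$, a $K$-smooth target $G$ and an inner node $x$. Some current row $\mathbf m$ at $x$ has $S_{\varepsilon-\alpha,H}(\mathbf m)\ge0$. Since $G=W$ on $A$ and $G\ge W-H$ on $\bar A$,

$$\mathbf m(G)\ge V_G^*(x)-(\varepsilon-\alpha)\tau(\mathbf m).$$

Put $v=\mathbf m(G)-\delta/2$. By (5),

$$V_G^{k+1}(x)\ge v\ge V_G^*(x)-\varepsilon\,\tau(\mathbf m). \tag{8}$$

As $\tau\le H$, this proves (6). If all rewards are zero, then $v\le H|p|=H-\tau(\mathbf m)$. Substituting $\tau(\mathbf m)\le H-v$ into (8) proves (7).

Finally, $|\Gamma_\delta|=O(\delta^{-1}\log(2H/\delta))$, and so

$$|\mathcal U_X|=O\big(2^w\delta^{-1}|\Gamma_\delta|^{w+1}\big)=(K\Lambda)^{O(w)}.$$

An iteration evaluates each candidate once for each node and subgoal, using numbers of $\mathrm{poly}(L,K\Lambda)$ bits. The time bound follows. ∎

### C Proof of Theorem 2

Add unused exits so that every room has exactly $e$. In this proof, set $\alpha=\varepsilon/(2N)$ and $\delta=\alpha/10$. The grid subgoals are now the vectors $aH\mathbf 1+d$ on the exits, where $a\in\delta\mathbb Z\cap[-3,2]$, one entry of $d$ is zero, another lies in $\Gamma_\delta$, and the remaining $e-2$ lie in $\Gamma_{\delta/K}$. There are at most $K^{e-2}\Lambda^{O(e)}$ of them.

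Process the rooms in order of height. The base rasps of a room define a finite discounted MDP on its nodes, since each has $|p|\le\gamma$. For each grid subgoal, find an optimal stationary policy by linear programming, allowing it to stop only at exits. Compute its model by solving a linear system, and round down as before. Treat each target in the same way, but also allow stopping at inner nodes after the first base rasp. All the resulting rows are feasible, and the time is as claimed.

We first check that Lemma 1 holds for this grid when $c=0$ and both rasps are supported on exits. Let $z_0$ be an exit whose value $W(z_0)$ is closest to $W(x)$, and put $d=W-W(z_0)\mathbf 1$. Then $|d_z|\le2|W(z)-W(x)|$ at every exit, so $\sum_zp_z|d_z|\le2K\tau$. With $a=W(z_0)/H-\eta-\alpha\in[-1,1]$,

$$S_{\eta+\alpha,0}(\mathbf m)=C_1+R-a\tau+p\cdot d .$$

Choose another exit $z_1$, and round $d_{z_1}$ into $\Gamma_\delta$. Let $\lambda=\tilde d_{z_1}/d_{z_1}$ if $|d_{z_1}|\ge\delta$, and $\lambda=1$ otherwise. Keep $\tilde d_{z_0}=0$, and round each remaining $\lambda d_z$ into $\Gamma_{\delta/K}$. Round $a$ as before. For $u=\tilde aH\mathbf 1+\tilde d$ and a constant $C_2$,

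$$|\mathbf m(u)-\lambda S_{\eta+\alpha,0}(\mathbf m)-C_2|\le2\delta\tau+\delta\tau+\delta+\frac\delta K(1+4K\tau)\le9\delta\tau .$$

The four terms come from rescaling $R-a\tau$, rounding $a$, the exit $z_1$, and the remaining exits. The conclusion of Lemma 1 follows as in Section A.

We now claim the following for a room of height $h$. For every $K$-smooth $G$ that vanishes on the inner nodes, and every inner node $x$, some grid subgoal's row at $x$ has $S_{2h\alpha,0}\ge0$.

Assume the claim for smaller heights. Put $\eta=2(h-1)\alpha$, and let $G$ be any $K$-smooth subgoal of the room. As in Lemma 2(a), every inner node has a base rasp with $S_{\eta,0}\ge0$. Starting from $x$, compose these rasps repeatedly, stopping in $A$. By (3) the score stays nonnegative, and after $j$ rasps the mass on $\bar A$ is at most $\gamma^j$. The limit $\mathbf m$ is therefore feasible, is supported on $A$, and has $S_{\eta,0}(\mathbf m)\ge0$.

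If $G$ vanishes on the inner nodes, then $A$ is the set of exits. So $\mathbf m$ is among the rasps optimised over for each grid subgoal $u$, and the stored row $\mathbf m'$ has $\mathbf m'(u)\ge\mathbf m(u)-\delta$. The version of Lemma 1 above completes the induction.

If $G$ is a target, then $\mathbf m$ is among the rasps optimised over for $G$, and $\mathbf m(G)=\mathbf m(W)\ge V_G^*(x)-(\varepsilon-2\alpha)\tau(\mathbf m)$. This gives (8) for the computed model, and hence (6) and (7).

When $e=2$, the grid does not involve $K$, so we may take $K=H$. ∎

### D Proof of Theorem 3

We reduce from the #P-complete problem of counting the subsets of positive integers $a_1,\dots,a_\ell$ with a given sum $v\ge1$. Counting reductions of this kind are familiar in stochastic programming (Dyer & Stougie, 2006). Let $z_1,\dots,z_\ell$ be independent fair bits, and put

$$f(v)=\mathbb E\max\Big(v,\ \sum_i z_ia_i\Big),\qquad M=2^\ell\Big(v+\sum_i a_i\Big).$$

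Then $f(v+1)-2f(v)+f(v-1)=\Pr(\sum_iz_ia_i=v)$. It is therefore enough to compute $P=f(v)/M$ for any integer $v\ge0$. This number lies in $[0,1]$ and is a multiple of $2^{-\ell}/M$.

(a) In room $Y_0$, the agent either leaves through the exit, or takes reward $v/M$ and enters a worthless absorbing node. Room $Y_i$ draws $z_i$, and accordingly passes through one of two doors onto $Y_{i-1}$. On return it pays $z_ia_i/M$ and exits.

The only decision is made in $Y_0$, where the stack reveals all the bits. So the optimal undiscounted return from $Y_\ell$ is $P$. Every return lies in $[0,1]$, so the target is 1-smooth. All rewards are paid within $2\ell+1$ steps, so the discounted value is within $(2\ell+1)/H$ of $P$. With $\log H$ and $b$ polynomial in the input length, the value determines $P$.

(b) Remove the rewards, and give each $Y_i$ three exits, named *win*, *lose* and *back*. In $Y_0$, the agent either goes back, or wins with probability $v/M$ and otherwise loses. In $Y_i$, wins and losses of the inner room are passed upward. When the inner room goes back, $Y_i$ goes back with probability $1/2$, wins with probability $2^{i-1}z_ia_i/M\le1/2$, and otherwise loses. This needs eight nodes. Going back from $Y_0$ now wins with probability $\sum_iz_ia_i/M$, so the greatest probability of winning in $Y_\ell$ is $P$.

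We next amplify this probability. Etessami and Yannakakis (2009) used amplification for a similar purpose in recursive Markov chains. Let $t\in(0,1)$ be an odd multiple of $2^{-\ell-1}/M$. Room $Z_0$ has exits *win* and *lose*. With probability $1/2$ it plays $Y_\ell$, counting *back* as a loss. Otherwise it wins with probability $1-t$. Its optimal winning probability is $1/2+g$, where $g=(P-t)/2$ and $|g|\ge2^{-\ell-2}/M$.

Room $Z_{j+1}$ plays a best-of-three match of $Z_j$, using four doors. Winning a round is always at least as good as losing it, so it is optimal to maximise the winning probability in each round. The bias therefore changes from $g$ to $3g/2-2g^3$. This map preserves the sign of $g$ and never decreases $|g|$, and it multiplies $|g|$ by at least $11/8$ while $|g|\le1/4$. After $j=O(\ell+\log M)$ levels, the winning probability is at least $3/4$ if $P>t$, and at most $1/4$ if $P<t$.

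A play of $Z_j$ lasts at most $T=3^j(2\ell+2)$ steps. Let the top room send a win to an absorbing node with reward 1, and a loss to an absorbing node with reward 0. Take $H=20T$, which has polynomially many bits and gives $\gamma^T\ge0.95$. The optimal value is at least $0.71H$ if $P>t$, and at most $0.25H$ otherwise. An estimate within $H/5$ distinguishes these cases, and binary search on $t$ then finds $P$. ∎
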